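# OPTIMAL NON-UNIFORM COVERINGS AND THE COST OF BRANCHING IN GLOBAL MINIMIZATION UNDER THE VANDERBEI CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider certified minimization on an $n$-dimensional cube, $n\ge2$, under the Vanderbei condition in the maximum norm. For a power-type bound $L(\eta)$ and smooth nondegenerate interior minima, the least possible number of function evaluations is $I+\Theta(I^{1-2/(3n)})$ as $\varepsilon\to0$, where $I$ is an explicit integral. We give an algorithm that attains this order of the remainder knowing only $L$ and $\varepsilon$. The best scheme that cuts boxes by coordinate hyperplanes, and discards each box by its own evaluation, needs $I+\Theta(I^{1-1/(2n)})$ evaluations. We also construct functions on which all such schemes lose a factor exponential in $n$, while a simple method of overlapping grids is asymptotically optimal.

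## 1. Introduction

A global minimum can be certified from finitely many function values when the variation of the function is bounded in advance. The usual bound is the Lipschitz condition. Vanderbei [1] introduced a weaker condition, which every continuous function on a box satisfies. Under either condition, an evaluation excludes a ball from further search, and the problem is solved once these balls cover the box. This is Evtushenko's method of non-uniform coverings [2]. Arutyunova, Dulliev and Zabotin [3] gave two multivariable versions of it for the Vanderbei condition. Both cut the box recursively, and their experiments show that the cost depends noticeably on how the elements of the covering are placed. It is natural to ask what the best placement costs, and whether cutting can produce it.

The known answers are up to a factor. For Lipschitz functions of one variable, Danilin [4] and Hansen, Jaumard and Lu [5] compared Piyavskii's method with the best covering. In several variables, Bachoc, Cesari and Gerchinovitz [6] described the cost by an integral, up to constants and a logarithm, when the Lipschitz bound is strict. Zhao [7] removed the logarithm. For algorithms not tailored to the function, the bounds in [7] still differ by a factor exponential in $n$.

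This paper answers both questions for the maximum norm. The norm in [3] is Euclidean. The maximum norm is the most favourable one for cutting methods, since the excluded balls are themselves boxes. There are two main results.

- Let $n\ge2$ be fixed, let $L(\eta)$ have power order, and let the global minima be interior, smooth and nondegenerate. The best covering exceeds the volume integral $I$ by an amount of exact order $I^{1-2/(3n)}$, and our first algorithm attains this order. For the best recursive cutting, even one designed with full knowledge of the function, the exact order is $I^{1-1/(2n)}$ (Theorem 1).
- Let the edges of the excluded cubes be small and vary with a small slope $\lambda$. For large $n$, the worst ratio of the best cutting to the best covering is $\exp(n\lambda^{1/2+o(1)})$, where $o(1)\to0$ as $\lambda\to0$. On the functions giving the lower bound, our second algorithm is asymptotically optimal (Theorem 2).

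The first algorithm lays cubes end to end in each coordinate direction and shifts neighbouring rows slightly backwards. Gaps then cannot open, and overlaps occur only near faces of codimension two. The second algorithm uses a sequence of uniform grids that are not nested.

Several earlier ideas are used. Leading terms for coverings with varying sizes are obtained by a standard freezing of the size on small patches; see [8] for error estimates in related problems. Our shifted arrangement resembles the tilings by notched cubes [9]. The lower bound for coverings rests on a quantitative form of Keller's lemma [10], proved by a test function in the spirit of [11]. The high-dimensional example adapts the "tribes" function of Ben-Or and Linial [12]. Gaps between coverings and trees are known for Boolean functions [13]; the gap found here persists when all cubes have almost the same size.

## 2. Problem statement and description of the algorithms

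Let $P=[0,1]^n$, $n\ge2$, and let $\|\cdot\|$ be the maximum norm. All boxes are closed and parallel to the axes. We write $\Pi(x,\sigma)$ for the cube with centre $x$ and edge $\sigma$. A function $L:(0,\infty)\to(0,\infty)$ with $L_0:=\inf L>0$ is given.

**Definition 1** [1]. *A function $f:P\to\mathbb R$ satisfies the Vanderbei condition if*
$$|f(x)-f(y)|\le L(\eta)\|x-y\|+\eta\qquad(x,y\in P,\ \eta>0).\tag{1}$$

Put $f_*=\min_Pf$. Given $\varepsilon>0$, a method must return an evaluated point $x$ with $f(x)\le f_*+\varepsilon$, for every $f$ satisfying (1). Define
$$\omega(r)=\inf_{\eta>0}\,(L(\eta)r+\eta),\qquad \rho(z)=\sup_{0<\eta<z}\frac{z-\eta}{L(\eta)}.$$
The function $\omega$ is concave, vanishes at zero and has slope at least $L_0$. Its inverse is the convex function $\rho$. Condition (1) says that $|f(x)-f(y)|\le\omega(\|x-y\|)$. Put
$$s(x)=2\rho(f(x)-f_*+\varepsilon),\qquad I=\int_Ps(x)^{-n}\,dx,$$
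and call $\Pi(x,s(x))$, $x\in P$, an *exclusion cube*.

**Definition 2.** *$N$ is the least number of exclusion cubes covering $P$. A guillotine partition is obtained by repeatedly cutting a box in two with a coordinate hyperplane. $G$ is the least number of boxes in a guillotine partition of $P$ in which each box lies in some exclusion cube.*

Every correct deterministic method makes at least $N$ evaluations on $f$ (compare [5–7]). Indeed, suppose that $y$ lies outside the exclusion cubes of the evaluated points. For small $\delta>0$, the function
$$\min\{f,\ f_*-\varepsilon-\delta+\omega(\|\cdot-y\|)\}$$
satisfies (1) and agrees with $f$ at those points. The returned point is not $\varepsilon$-optimal for it.

The number $G\ge N$ bounds from below the cost of every method that cuts boxes, discards a box only when it lies in one exclusion cube, and spends an evaluation on each discarded box. Both algorithms of [3] have this form, for all parameters and traversal orders. Methods that discard a box using a union of several cubes are not subject to this bound.

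### Algorithm I

**Step 0.** Put $b=\lceil\log_2(2+1/\rho(\varepsilon))\rceil$. Starting from $P$, repeat the following $b$ times: split each retained cube into $2^n$ equal cubes, evaluate $f$ at their centres, and retain the $b$ new cubes with the least values (all of them, if there are fewer). Let $F$ be the least value found, and define
$$\Delta(x)=\max\{f(x)-F,0\}+\varepsilon,\qquad \hat s(x)=2\rho(\Delta(x)).$$
Set $M=1$ and start a list containing $P$.

**Step 1.** If the list is empty, return the best evaluated point. Otherwise remove a cube $Q$ from it, with lower corner $a$ and edge $h$. Evaluate $f(a)$ and put
$$\ell=\Big\lfloor\Big(\frac{\sqrt{\Delta(a)}}{M\hat s(a)}\Big)^{1/3}\Big\rfloor .$$

**Step 2.** Perform the first applicable operation and return to Step 1.

*2.1.* $[h\le\hat s(a)/2]$. Discard $Q$.

*2.2.* $[\ell\ge10n,\ h\le\ell^2\hat s(a)]$. Run the covering procedure below. If it succeeds, discard $Q$. Otherwise double $M$ and perform 2.3.

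*2.3.* Split $Q$ into $2^n$ equal cubes and add them to the list.

**Covering procedure.** Take $a$ as the origin and measure all lengths, including $\hat s$, in units of $\hat s(a)$. Thus $Q\subset[0,\ell^2]^n$. Let $\pi$ be the coordinatewise projection onto $Q$. The index $k$ ranges over $\{0,\dots,2\ell\}^n$.

*A.* Evaluate $f$ at the points $\pi(\ell k)$ and put $\sigma(k)=\ell\,\hat s(\pi(\ell k))-5n/\ell$. Report failure unless, for all admissible indices,
$$|\sigma(k)-\ell|\le2,\qquad|\sigma(k+e_j)-\sigma(k)|\le1/\ell.\tag{2}$$

*B.* Form the blocks $D(k)=u(k)+[0,\sigma(k)]^n$, where
$$u_i(k)=\sum_{r=1}^{k_i}\sigma(k-re_i)-2\sum_{j\ne i}k_j.\tag{3}$$

*C.* Divide each block into $\ell^n$ equal cubic cells. For each cell meeting $Q$, with centre $z$, evaluate $f(\pi(z))$. Report success if $\hat s(\pi(z))$ is always at least the edge of the cell, and failure otherwise.

***Comments on Algorithm I***

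**1.** Step 0 only supplies a good initial value. It is a search by rank, as in [14], and correctness does not depend on its outcome.

**2.** The evaluations in A can be made in parallel, and so can those in C.

**Proposition 1.** *After a successful call, the cubes $\Pi(x,\hat s(x))$ of the evaluated points cover $Q$. If $\hat s$ is $A\ell^{-3}$-Lipschitz on $Q$, a successful call makes at most*
$$\int_Q\hat s^{-n}+C(n,A)\,\ell^{2n-2}$$
*evaluations. If $A\le1$, the call succeeds. Every call makes at most $C(n)\ell^{2n}$ evaluations.*

**Proof.** The last assertion follows by counting the indices and cells. From (2) and (3),
$$u_i(k+e_i)=u_i(k)+\sigma(k),\qquad -4\le u_i(k+e_j)-u_i(k)\le0\quad(j\ne i),\tag{4}$$
and $\|u(k)-\ell k\|\le4n\ell$.

Let $x\in Q$. Among the indices with $u(k)\le x$ coordinatewise, choose one with maximal $\sum k_i$. Such indices exist because $u(0)=0$. We have $k_i\le\ell+4n<2\ell$. If $x_i>u_i(k)+\sigma(k)$, then (4) gives $u(k+e_i)\le x$, contrary to maximality. Hence $x\in D(k)$. Projecting a centre onto $Q$ does not increase its distance from $x$, so the first assertion follows.

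Every $y\in D(k)$ is within $5n\ell$ of $\ell k$. Therefore
$$5n(1-A)\ell^{-2}\le\hat s(\pi(y))-\sigma(k)/\ell\le5n(1+A)\ell^{-2}.\tag{5}$$
If $A\le1$, then $|\hat s-1|\le1/\ell$ on $Q$, the inequalities (2) hold, and (5) shows that the call succeeds.

We next bound the overlaps. If $k'_i>k_i$, then by (4)
$$u_i(k')\ge u_i(k)+\sigma(k)+(k_i'-k_i-1)(\ell-2)-4\sum_{j\ne i}|k_j'-k_j|.$$
Since $\ell\ge10n$, two blocks can have common interior points only if $\|k-k'\|=1$ and the indices differ in at least two coordinates. In each of those coordinates the intersection has width at most $4n$. Thus the multiplicity is at most $2^n$ almost everywhere, and the multiply covered set has volume $O(\ell^n\cdot\ell^{n-2})$.

The number of selected cells is the sum of the integrals of $(\sigma(k)/\ell)^{-n}\le2^n$ over them. The multiply covered set, and the layer of width $2$ outside $Q$, contribute $O(\ell^{2n-2})$. On the rest of $Q$ the integrand is at most $\hat s^{-n}+C\ell^{-2}$, by (5). Finally, operation A uses $(2\ell+1)^n=O(\ell^{2n-2})$ evaluations, since $n\ge2$. □

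The cost of the algorithm will be estimated under the following assumption.

**(H)** *For some $\alpha\ge1$, $L(\eta)\asymp\eta^{1-\alpha}$ on $(0,1]$. Every global minimizer of $f$ is interior to $P$, and near it $f$ is of class $C^2$ with positive definite Hessian.*

This includes Lipschitz and Hölder bounds. Away from the minimizers only (1) is required. Under (H), the positive constants $c,C$, and those in $O$ and $\asymp$, may depend on $n,L,f$ but not on $\varepsilon$, which is taken sufficiently small.

There are finitely many minimizers. Let $d(x)$ be the distance to the nearest one, and put
$$t(x)=d(x)+\sqrt\varepsilon,\qquad q=2\alpha-1,\qquad\lambda=\varepsilon^{q/2}.$$
On bounded intervals $\rho(z)\asymp z^\alpha$. By convexity, its one-sided derivatives are of order $z^{\alpha-1}$. Consequently,
$$f-f_*\asymp d^2,\qquad s\asymp t^{1+q},\qquad I\asymp\lambda^{-n},\qquad\int_Pt^qs^{-n}\asymp\lambda^{1-n}.\tag{6}$$
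In a fixed neighbourhood of the minimizers, the local Lipschitz constant of $s$ is at most $Ct^q$.

**Proposition 2.** *For every $f$ satisfying (1), Algorithm I terminates and returns an $\varepsilon$-optimal point. Under (H), its number of evaluations satisfies $T_{\rm I}\le I+C\lambda^{2/3-n}$.*

**Proof.** Cubes with $h\le\rho(\varepsilon)$ are discarded, so the algorithm terminates. On $P\cap\Pi(x,\hat s(x))$ we have $f\ge\min\{f(x),F\}-\varepsilon$. By Proposition 1 these cubes cover $P$, which proves correctness.

Assume (H), and fix a nested sequence of dyadic cubes containing a minimizer. The cube of level $j$ has central value at most $f_*+C4^{-j}$. By (6), only a bounded number of cubes of that level have so small a value. For small $\varepsilon$, Step 0 therefore retains the whole sequence. It uses $O(\log^2(1/\varepsilon))$ evaluations and gives
$$F-f_*\le C\rho(\varepsilon)^2\le C\varepsilon\lambda^2.$$
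Hence $\hat s\le s\le(1+C\lambda^2)\hat s$, and $\hat s$ obeys the same local Lipschitz bound as $s$.

Consider a call of the procedure. We have $\ell^3\le Ct(a)^{-q}/M$ and $h\le Ct(a)$. Fix a sufficiently small $t_0>0$.

- If $t(a)\le t_0$, the Lipschitz constant of $\hat s$ on $Q$ is at most $Ct(a)^q\le C/(M\ell^3)$.
- If $t(a)>t_0$, then $\ell^3\le C/M$. Such a call costs $O(1)$, and it cannot occur when $M$ is large.

By Proposition 1, there are no failures once $M$ exceeds a constant. So $M$ stays bounded and there are $O(1)$ failures. Together they cost $O(\lambda^{-2n/3})$, which is $O(\lambda^{2/3-n})$ because $n\ge2$.

Any other cube that is split satisfies
$$h\ge c\,\hat s(a)\,t(a)^{-2q/3}\ge c\,t(a)^{1+q/3}.$$
At most $C(1+\tau/h)^n$ dyadic cubes of edge $h$ have $\tau\le t(a)<2\tau$. Sum over dyadic $h\ge c\tau^{1+q/3}$, and then over $\tau=2^j\sqrt\varepsilon$. This shows that $O(\log^2(1/\varepsilon)+\lambda^{-n/3})=O(\lambda^{-n/3})$ cubes are processed.

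The cubes with successful calls have disjoint interiors, and always $\ell\le C\lambda^{-1/3}$. Thus
$$T_{\rm I}\le\int_P\hat s^{-n}+C\lambda^{-n/3}\lambda^{-(2n-2)/3}\le I+C\lambda^{2/3-n}.\qquad\square$$

### Algorithm II

**Step 0.** Put $k=1$.

**Step 1.** Divide $P$ into $k^n$ equal cells. Evaluate $f$ at the centre of every cell not yet covered by the union of the cubes $\Pi(x,2\rho(f(x)-F+\varepsilon))$. Here $x$ ranges over the points evaluated earlier, and $F$ is the least value found so far.

**Step 2.** If these cubes now cover $P$, return the best point. Otherwise increase $k$ by one and go to Step 1.

***Comment on Algorithm II***

The algorithm stops no later than $k=\lceil1/(2\rho(\varepsilon))\rceil$, and its answer is $\varepsilon$-optimal by (1). It will be compared with cutting methods in Section 4.

## 3. Comparison with the best covering and the best cutting

The lower bounds come from three planar statements. Write $\langle z\rangle$ for the distance from $z$ to the nearest integer, and $|V|$ for area. For a finite family of squares, $\mu(y)$ is the number of squares containing $y$. We call an integral of $\mu-1$ the *overlap*.

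**Proposition 3.** *Suppose that a family of unit squares covers the smallest rectangle $V$ containing two of its members, with lower corners $a$ and $a'$. Then*
$$\int_V(\mu-1)\ge\langle a_1'-a_1\rangle\langle a_2'-a_2\rangle.$$

**Proof.** Assume that the right side is positive. Fix $i$, and let $b<b'$ be the numbers $a_i,a_i'$ in increasing order. Let $\varphi$ be the continuous periodic function equal to $1$ on $b+\mathbb Z$, equal to $0$ on $b'+\mathbb Z$, and linear in between. Take $v\in(b'+\mathbb Z)\cap(b,b+1)$ and $v'\in(b+\mathbb Z)\cap(b',b'+1)$. Define $\Psi_i$ to be $0$ to the left of $v$, $\varphi$ on $[v,v']$, and $1$ to the right of $v'$.

Then $\Psi_i(z+1)-\Psi_i(z)$ is nonnegative for all $z$, and equals $1$ for $z=b,b'$. Also $|\Psi_i'|\le1/\langle b'-b\rangle$.

The function $\psi(y)=\Psi_1'(y_1)\Psi_2'(y_2)$ is supported in $V$ and has integral $1$. Its integral over every unit square is nonnegative, and over each of the two chosen squares it equals $1$. Hence $\int_V(\mu-1)\psi\ge1$. Since $\mu\ge1$ on $V$, the bound on $|\psi|$ finishes the proof. □

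In the next two propositions, $W$ is a square of edge at least $1/(A\lambda)$, and $s$ is any function on $W$ satisfying
$$1\le s\le A,\qquad\frac\lambda A\le\frac{s(y+re_i)-s(y)}r\le A\lambda\quad(r>0,\ i=1,2).\tag{7}$$
The constants depend only on $A$, and $\lambda$ is sufficiently small in terms of $A$.

**Proposition 4.** *Let a finite family of squares cover $W$. Suppose that the edge of each square differs from $s(y)$ by at most $A\lambda$ at all its points $y\in W$. Then $\int_W(\mu-1)\ge c\lambda^{2/3}|W|$.*

**Proof.** We choose a small $\delta>0$ depending on $A$, and then take $\lambda$ small. The constants below do not depend on $\delta$. Put
$$\ell=\delta\lambda^{-1/3},\qquad R=1/(\lambda\ell),$$
so that $1\ll\ell\ll R\ll1/\lambda$. Suppose that the overlap in $W$ is at most $\delta^4\lambda^{2/3}|W|$. Then some square $V'\subset W$ of edge $2R$ has overlap at most $C\delta^4\lambda^{2/3}R^2$. Let $V$ be the concentric square of edge $R$.

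Assign to each point $y$ the first square of the family containing it. If that square has lower corner $a$ and edge $\sigma$, put $\theta_i(y)=(y_i-a_i)/\sigma$.

Call a horizontal segment across $V'$ *good* if the overlap along it is at most $\delta$. For points $y,y'$ of a good segment, at distance more than $2A$ from its ends,
$$\theta_1(y')-\theta_1(y)\equiv\int_y^{y'}\frac1s+O(\delta)\pmod1.\tag{8}$$
To see this, consider the intervals cut out by the squares meeting $[y,y']$. Their lengths are at least $1/2$, so none contains another, and there are $O(R)$ of them. When they are ordered from left to right, consecutive ones intersect, and these intersections have total length at most $\delta$. The integral of $1/s$ over each interval is $1+O(\lambda)$. This gives (8) with error $O(\delta+\lambda R)=O(\delta)$. The same holds for vertical segments and $\theta_2$.

For $y\in V$, put $z=y+(\ell,\ell)$ and
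$$\xi_i(y)=\theta_i(z)-\theta_i(y)-\int_{z-\ell e_i}^{z}\frac1s .$$
Choose $y$ uniformly in $V$. The mean overlap along the horizontal segments through $y$ and $z$ is $O(\delta^4\lambda^{2/3}R)=O(\delta^3)$. So both are good except with probability $O(\delta^2)$. In that case, for $y'\in V$ at the same height as $y$, (8) gives
$$\xi_1(y')-\xi_1(y)\equiv\int_y^{y'}\Big(\frac1{s(\cdot+\ell e_2)}-\frac1{s(\cdot)}\Big)+O(\delta)\pmod 1.$$
By (7), the integrand lies between $-C/R$ and $-c/R$. Therefore $\langle\xi_1(y)\rangle\le\delta$ has probability $O(\delta)$. The same is true of $\xi_2$.

The mean overlap in the $3\ell$-neighbourhood of $y$ is $O(\delta^4\lambda^{2/3}\ell^2)=O(\delta^6)$. We can thus fix $y$ for which this overlap is at most $\delta^3$ and both $\langle\xi_i(y)\rangle$ exceed $\delta$.

There are $O(\ell^2)$ squares meeting the $2\ell$-neighbourhood of $y$, and their edges differ by $O(\lambda\ell)$. Enlarge them to the largest of these edges, $\sigma$, keeping their lower corners. The overlap in this neighbourhood is then $O(\delta^3+\lambda\ell^3)=O(\delta^3)$. The corners $a,a'$ of the squares assigned to $y,z$ satisfy
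$$(a_i'-a_i)/\sigma=-\xi_i(y)+O(\lambda\ell^2).$$
Since $\lambda\ell^2\to0$, Proposition 3 gives $\delta^2/4\le C\delta^3$. This is false for small $\delta$. □

**Proposition 5.** *In a guillotine partition of $W$, let $h_1(y),h_2(y)$ be the edges of the rectangle containing $y$. If $h_i\le s$ almost everywhere, then*
$$\int_W\sum_{i=1}^2\Big(\frac1{h_i}-\frac1s\Big)\ge c\lambda^{1/2}|W|.$$

**Proof.** On each branch of the cutting tree, stop at the first rectangle having an edge at most $\lambda^{-1/2}$. These rectangles partition $W$. A cut changes only one edge, so the other edge still exceeds $\lambda^{-1/2}$.

Let $V$ be such a rectangle, say of width $a\le\lambda^{-1/2}$ and height $b>\lambda^{-1/2}$. Let $J(z)$ be the integral of $1/s$ across $V$ at height $z$. The corresponding integral of $1/h_1$ is an integer not less than $J(z)$. Hence
$$\int_V\Big(\frac1{h_1}-\frac1s\Big)\ge\int\big(\lceil J(z)\rceil-J(z)\big)\,dz.$$
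By (7), $J$ decreases with slope of order $\lambda a$. The set where $\lceil J\rceil-J<\delta$ therefore has length at most $C\delta(1+\lambda ab)/(\lambda a)$. This is at most $b/2$ for $\delta=c\min\{1,\lambda ab\}$. So the integral is at least
$$cb\min\{1,\lambda ab\}=c|V|\min\{1/a,\lambda b\}\ge c\lambda^{1/2}|V|.$$
Summing over $V$ proves the proposition. □

**Theorem 1.** *Let $n\ge2$, and let (1) and (H) hold. For all sufficiently small $\varepsilon$,*
$$I+cI^{1-\frac2{3n}}\le N\le T_{\rm I}\le I+CI^{1-\frac2{3n}},$$
$$I+cI^{1-\frac1{2n}}\le G\le I+CI^{1-\frac1{2n}}.$$

**Proof.** By (6), the two claimed remainders have orders $\lambda^{2/3-n}$ and $\lambda^{1/2-n}$. The bound for $T_{\rm I}$ is Proposition 2.

*Localization.* Let $U=\{t\le t_0\}$, with $t_0$ small and fixed. We claim that
$$y\in U\cap\Pi(x,s(x))\quad\Longrightarrow\quad|s(x)-s(y)|\le Ct(y)^qs(y).\tag{9}$$
Let $z$ lie on the segment $[y,x]$, at distance $r$ from $y$. Then
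$$f(z)\ge f(x)-\omega(\|x-y\|-r)\ge f_*-\varepsilon+L_0r.$$
By (6), $L_0r\le C(t(y)^2+r^2)$ for all $r\le\|x-y\|$. Take $r=\min\{\|x-y\|,L_0/(2C)\}$. For small $t_0$ this gives $\|x-y\|=O(t(y)^2)$. Hence $t\asymp t(y)$ on the segment, and $\|x-y\|\le s(x)/2\le Cs(y)$. The local Lipschitz bound for $s$ gives (9).

Choose a minimizer $x_*$ and a vector $v$ for which the first two coordinates of $f''(x_*)v$ are positive. Let $\Omega$ be a cube with centre $x_*+\sqrt\varepsilon\,v$ whose edge is a small fixed multiple of $\sqrt\varepsilon$. On $\Omega$ we have $t\asymp\sqrt\varepsilon$ and $\partial_1f\asymp\partial_2f\asymp\sqrt\varepsilon$. In units of $2\rho(\varepsilon)$, every section $W$ of $\Omega$ parallel to the first two axes satisfies (7) and has edge at least $1/(A\lambda)$, with $A$ independent of $\varepsilon$. Also $\int_\Omega s^{-n}\asymp\lambda^{-n}$.

*Lower bound for $N$.* Let $\mu$ be the multiplicity of an optimal covering. By (9) and (6),
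$$N\ge\int_U\mu\,(1-Ct^q)s^{-n}\ge I-C\lambda^{1-n}+\frac12\int_\Omega(\mu-1)s^{-n}.$$
By (9), Proposition 4 applies to each section $W$. The last integral is therefore at least $c\lambda^{2/3-n}$, which dominates $\lambda^{1-n}$.

*Lower bound for $G$.* Let $h_i(y)$ be the edges of the box containing $y$ in an optimal partition, so that $G=\int_P\prod_i h_i^{-1}$. By (9), $h_i\le(1+Ct^q)s$ on $U$, and $h_i\le s':=(1+C\lambda)s$ on $\Omega$. Hence
$$G\ge I-C\lambda^{1-n}+\int_\Omega(s')^{1-n}\sum_{i=1}^2\Big(\frac1{h_i}-\frac1{s'}\Big).$$
Almost every section $W$ inherits a guillotine partition, to which Proposition 5 applies with $s'$. Truncating the boxes to $W$ raises the integral of $1/h_i$ along a line in direction $i$ by at most $2$. In the rescaled units, this is a total error of $O(\lambda|W|)$. The last integral is thus at least $c\lambda^{1/2-n}$.

*Upper bound for $G$.* Split dyadic cubes until $h\le c_1t(a)^{1+q/2}$, where $a$ is the lower corner and $c_1$ is so small that this bound is at most $t(a)/2$. The count in Proposition 2 gives $O(\lambda^{-n/2})$ final cubes. Divide each final cube $Q$ into $\lceil h/\min_Qs\rceil^n$ equal cells.

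If $t(a)>t_0$, there are $O(1)$ cells. Otherwise
$$h/\min_Qs\le Ct(a)^{-q/2},\qquad\max_Qs/\min_Qs\le1+Ct(a)^{q/2},$$
so there are at most $\int_Qs^{-n}+C\lambda^{-(n-1)/2}$ cells. Summation gives $G\le I+C\lambda^{1/2-n}$. □

Table 1 shows the orders for $n=2$. Bounds of order $1/\eta$ occur in the test problems of [3].

| $L(\eta)$ | $I$ | $N-I$ and $T_{\rm I}-I$ | $G-I$ |
|---|---|---|---|
| $\asymp1$ | $\varepsilon^{-1}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-3/4}$ |
| $\asymp1/\eta$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ | $\varepsilon^{-9/4}$ |

Table 1: Exact orders in the plane under (H)

## 4. Dependence on the dimension

In Theorem 1, cutting loses only in the remainder. When $n$ grows, it can lose an exponential factor. We now drop (H) and let $\lambda\in(0,1)$ be a free parameter. Call the pair $(f,\varepsilon)$ *$\lambda$-slow* if $s$ is $\lambda$-Lipschitz and $s\le\lambda$ on $P$.

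**Theorem 2.** *(a) For every $\lambda$-slow pair,*
$$e^{-n\lambda}I\le N\le(1+C(n)\lambda^{2/3})I,\qquad G\le e^{6n\sqrt\lambda}N.$$

*(b) There are absolute constants $c,\lambda_0>0$ with the following property. For every $L$ with $\inf L>0$ and every $\lambda<\lambda_0$, there are $\varepsilon>0$ and, for all sufficiently large $n$, functions $f_n$ satisfying (1), such that $(f_n,\varepsilon)$ is $\lambda$-slow and*
$$G\ge N\exp\Big(\frac{c\,n\sqrt\lambda}{\ln^3(1/\lambda)}\Big).$$
*On these functions Algorithm II makes $(1+o(1))N$ evaluations as $n\to\infty$.*

**Proof of (a).** On $P\cap\Pi(x,s(x))$ we have $s\ge(1-\lambda/2)s(x)$. The integral of $s^{-n}$ over this set is at most $e^{n\lambda}$, so $N\ge e^{-n\lambda}I$. This is the volume argument of [7].

For $1\le K<1/\lambda$, split dyadic cubes while $h>K\min_Qs$. The cube $P$ is split, since $s\le\lambda$. Comparing a final cube $Q$ with its parent gives
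$$K/4\le h/\min_Qs\le K,\qquad\max_Qs\le(1+K\lambda)\min_Qs.$$
For $K=\lambda^{-1/2}$, uniform grids in the final cubes give
$$G\le(1+4\sqrt\lambda)^n(1+\sqrt\lambda)^nI\le e^{5n\sqrt\lambda}I\le e^{6n\sqrt\lambda}N.$$

Next take $\ell=\lfloor\lambda^{-1/3}\rfloor$ and $K=\ell^2$. Then $\int_Qs^{-n}\ge(\ell^2/8)^n$ for each final cube. If $\ell\ge10n$, Proposition 1 with $F=f_*$ gives the upper bound for $N$. If $\ell<10n$, that bound follows from $N\le e^{5n}I$ by enlarging $C(n)$. □

**Proof of (b).** Throughout, $\lambda$ is small and $n$ is large in terms of $\lambda$.

*Construction.* Put $K=2\lceil\lambda^{-1/2}\rceil$. Let $m$ be the least positive integer with $2^m\ge10^4mK$, and set
$$p=2^{-m},\qquad D=mK,\qquad u=\frac p{1000m},\qquad w=\frac u\lambda.$$
Then, with absolute constants,
$$m\asymp\ln(1/\lambda),\qquad u\asymp\sqrt\lambda/m^2,\qquad u\ge\lambda,\qquad w\le\frac K{10^7m^2},\qquad\frac1D\ge10^4p.$$
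Fix a multiple $H\ge1/\lambda$ of $2K$, and rescale $P$ to $[0,H]^n$. Note that $H>D$.

Let $\mathcal M=(0,K/2)+K\mathbb Z$. Choose $g=\lfloor n/m\rfloor$ disjoint groups of $m$ coordinates. Call a group *marked* at $x$ if all its coordinates lie in $\mathcal M$. Let $Z$ be the closed set of points with at most $\frac34pg$ marked groups, and define
$$s(x)=\min\{1,\ 1-u+\lambda\operatorname{dist}(x,Z)\}.$$

In the original coordinates, put
$$\varepsilon=\omega\Big(\frac{1-u}{2H}\Big),\qquad f_n(x)=\omega\Big(\frac{s(Hx)}{2H}\Big)-\varepsilon.$$
Subadditivity of $\omega$ gives (1). The minimum of $f_n$ is zero, and its exclusion cubes have edges $s(Hx)/H$. So the pair is $\lambda$-slow. We continue in the rescaled cube, where $N\ge H^n$ because $s\le1$.

*Cost of Algorithm II.* Let $E=\{x\in[0,H]^n:\operatorname{dist}(x,Z)\le w+2\}$. At a point of $E$, at most $\frac34pg$ groups have all their coordinates farther than $w+2$ from the complement of $\mathcal M$. For a uniform point of $[0,H]^n$, the groups have this property independently, each with probability
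$$p\,(1-4(w+2)/K)^m\ge0.9p.$$
For a binomial variable $X$, the Chernoff bound gives $\Pr(X\le\frac56\mathbb EX)\le e^{-\mathbb EX/72}$. Consequently,
$$\operatorname{vol}E\le H^ne^{-pg/80}\le H^ne^{-11un}.$$

The centre of the cube belongs to $Z$, so the first evaluation finds the minimum. The stages $k\le H$ cost at most $\sum_{k\le H}k^n=(1+o(1))H^n$. After stage $H$, every unit cell whose centre has $s=1$ is covered. Hence all cells evaluated later lie in $E$.

The algorithm stops by stage $\lceil H/(1-u)\rceil\le He^{3u}$. The later stages therefore cost at most $He^{3un}\operatorname{vol}E=o(H^n)$. Thus both $N$ and the cost of Algorithm II equal $(1+o(1))H^n$.

*Stopping the cutting tree.* Consider any partition admissible for $G$, together with its tree. At a node, call a coordinate *short* if the corresponding edge is at most $D$, and *long* otherwise. Call a group *touched* if it has a short coordinate. On each branch, stop at the first node with $j=\lfloor g/100\rfloor$ short coordinates. These stopping nodes partition the cube.

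Let $\mathcal M^+$ be the $1$-neighbourhood of $\mathcal M$. It occupies at most the fraction
$$\kappa=\tfrac12(1+1/m)(1+4/K)$$
of any long interval. We have $\kappa^m\le3p$ and $\kappa^{m-1}\le6p$.

Choose $x$ uniformly. Let $Y(x)$ count the groups that are touched at its stopping node and have all coordinates in $\mathcal M^+$. At the node where a group is first touched, its other $m-1$ coordinates are long, and $x$ is conditionally uniform in that node. Summing over groups gives $\mathbb EY\le6pj\le0.06pg$. Therefore $\Pr(Y>\frac34pg)\le0.08$.

Call a stopping node *good* if the conditional probability of $Y\le\frac34pg$ in it is at least $1/2$. Good nodes have total volume at least $H^n/2$.

*Counting the leaves.* Fix a good node $V$ with edges $h_i$, and let $G(V)$ be the number of leaves below it. Put $\sigma=1-u/2$. Every leaf has edges at most $1$. A leaf meeting $Z$ has edges at most $1-u+\lambda/2\le\sigma$.

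Divide each short interval into $\lceil h_i/\sigma\rceil$ equal parts. Choose one test point in each part, with mutual distances greater than $\sigma$. When there are at least two parts, equally spaced points including both endpoints have this property. For $x$ uniform in $V$, obtain $x'$ by moving each short coordinate to the test point of its part. No coordinate moves by more than $1$.

With probability at least $(1-3p)^g\ge e^{-4pg}$, no untouched group is marked. This event is independent of $Y$. If it occurs and $Y\le\frac34pg$, then $x'\in Z$. Hence $\Pr(x'\in Z)\ge\frac12e^{-4pg}$.

A leaf meeting $Z$ contains at most one test point in each short coordinate, and at most the fraction $1/h_i$ of each long interval. It follows that
$$\frac{G(V)}{\operatorname{vol}V}\ge\frac12e^{-4pg}\prod_{i\ \rm short}\frac{\lceil h_i/\sigma\rceil}{h_i}.\tag{10}$$
The same count for all leaves, with $1$ in place of $\sigma$, gives
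$$\frac{G(V)}{\operatorname{vol}V}\ge\prod_{i\ \rm short}\frac{\lceil h_i\rceil}{h_i}.\tag{11}$$

All factors in the two products are at least $1$. Each short coordinate is of one of two kinds.

- If $\lceil h_i/\sigma\rceil=\lceil h_i\rceil$, its factor in (11) is at least $1/\sigma\ge e^{u/2}$.
- Otherwise $\lceil h_i/\sigma\rceil\ge h_i+1$, and its factor in (10) is at least $1+1/D\ge e^{5000p}$.

If at least $j/2$ coordinates are of the first kind, (11) is at least $e^{ju/4}$. Otherwise (10) is at least
$$\tfrac12e^{2500pj-4pg}\ge\tfrac12e^{20pg}\ge e^{ju/4}.$$
Summing over the good nodes gives $G\ge\frac12H^ne^{ju/4}$. Since $N=(1+o(1))H^n$ and $ju\asymp n\sqrt\lambda/m^3$, the theorem follows. □

Parts (a) and (b) determine the power of $\lambda$ in the exponent. The logarithmic factor between them remains open.
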